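# A Cube-Root Law for Heteroskedastic Generalized Linear Bandits with Adversarial Corruptions and Few Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Lee and Yun (2026) bound the regret of corrupted heteroskedastic generalized linear bandits (GLBs) by $\widetilde O(d\sqrt\Lambda+dC)$, where $\Lambda$ is the total dispersion and $C$ is the corruption budget. We ask how far this can be improved when each of the $T$ rounds offers at most $K$ arms. With $k=\min\{K,d\}$, we prove for every self-concordant model that all algorithms incur regret
$$\widetilde\Omega\Big(\min\Big\{\sqrt{kTC},\ dC+\min\big\{d\sqrt\Lambda,\ (d^2kTC)^{1/3}\big\}\Big\}\Big).$$
An algorithm attains this bound, plus a corruption-free term, when the link is linear or $K\le d$. The cube-root term comes from noise and corruption acting together, and it can exceed the sum of their separate costs by a power of $d$. As a result, when $kT\ge d\Lambda$, no guarantee with corruption term $\widetilde O(dC)$ improves on $d\sqrt\Lambda$ beyond logarithmic factors, even where the corruption-free regret is polynomially smaller. Together with a recent corruption-free lower bound, our results determine the minimax regret of corrupted linear contextual bandits for every number of arms.

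## 1 Introduction

**Heteroskedastic GLBs.** In a GLB, an arm $x\in\mathbb R^d$ played at dispersion $g$ returns a reward with density proportional to
$$\exp\Big(\frac{r\langle x,\theta_\star\rangle-m(\langle x,\theta_\star\rangle)}{g}\Big)$$
with respect to a base measure. Its mean is $\mu(\langle x,\theta_\star\rangle)$, where $\mu=m'$. We call $\langle x,\theta_\star\rangle$ the *logit* of $x$.

Kim et al. (2026) let an adversary choose the dispersions and corrupt the rewards. If the constants of the model are fixed, their guarantee reads $\widetilde O(d\sqrt\Lambda+dC)$ in the parameter range of Section 2. They match each term by a separate lower bound.

**Few Arms.** Their lower bound for the first term offers a whole sphere of arms, and that of He and Gu (2025) offers a hypercube. With few arms, smaller regret is possible. For uncorrupted linear rewards with $\Lambda=T$ and $K\le d$, the optimal rate is $\widetilde\Theta(\sqrt{dT})$ for oblivious arm sets (Chu et al., 2011). For adaptive arm sets it is $\widetilde\Theta(K^{1/4}\sqrt{dT})$ (Jin, 2026). Jia et al. (2024) study finitely many arms with varying variances and no corruption.

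**Adversarial Corruptions.** The cost $dC$ is necessary with $d$ arms (Bogunovic et al., 2021), and it can be added to the rate $d\sqrt T$ (He et al., 2022). Liu et al. (2024) and Di and Gu (2026) treat fixed arm sets, including adversarial rewards. These results suggest that with few arms one should simply add $dC$ to the smaller corruption-free rate. We show that this is impossible.

**Interaction Protocol.** The adversary knows $\theta_\star$, sees the entire past, and may randomize. Round $t\in[T]$ proceeds as follows.

1. The adversary offers a nonempty set $\mathcal X_t$ of at most $K$ arms, and the learner picks $x_t\in\mathcal X_t$.
2. The adversary picks a dispersion $g_t$, and the reward $r_t$ is drawn.
3. The adversary picks $c_t$, and the learner sees $g_t$ and $\tilde r_t=r_t+c_t$.

Almost surely, $\sum_tg_t\le\Lambda$ and $\sum_t|c_t|\le C$. The learner knows $K,T,\Lambda$ and $C$. With $f(x)=\mu(\langle x,\theta_\star\rangle)$ and $f_t^\star=\max_{x\in\mathcal X_t}f(x)$, the minimax regret is
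$$\mathfrak R(C)=\inf_{\text{learner}}\ \sup_{\theta_\star,\ \text{adversary}}\mathbb E\,\mathrm{Reg}(T),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\big(f_t^\star-f(x_t)\big).$$

**Contributions.** We address the following question.

> *With few arms, can the leading term $d\sqrt\Lambda$ be reduced while the corruption term stays $dC$? If not, what does a reduction cost?*

Let $k=K\wedge d$, and define
$$R_0=\min\big\{d\sqrt\Lambda,\ \sqrt d\,(kT\Lambda\log K)^{1/4}\big\},$$
$$\Phi(C)=\min\Big\{\sqrt{kTC},\ dC+\min\big\{d\sqrt\Lambda,\ (d^2kTC)^{1/3}\big\}\Big\}.$$

1. **Upper bound.** An algorithm attains $\widetilde O(R_0+\Phi(C\vee1))$ when the link is linear or $K\le d$ (**Theorem 2**). It is not computationally efficient. Its role is to show that the lower bound is sharp.
2. **Lower bound.** Our main result is $\mathfrak R(C)=\widetilde\Omega(\Phi(C))$ for every self-concordant model and every $K\ge2$ (**Theorem 3**).
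3. **The price of additivity.** We quantify the trade-off between $F$ and $A$ in guarantees of the form $F+AC$ (**Corollary 4**). We also obtain the minimax regret for linear rewards with $\Lambda=T$ (**Corollary 5**).

**Table 1.** Regret bounds, omitting logarithms and model constants.

| Result | Type | Bound | Arms per round |
|---|---|---|---|
| Kim et al. (2026) | upper | $d\sqrt\Lambda+dC$ | any |
| Kim et al. (2026) | lower | $d\sqrt\Lambda$ | infinitely many |
| Bogunovic et al. (2021); Kim et al. (2026) | lower | $dC$ | $d$ |
| Jin (2026); linear, $\Lambda=T$, $C=0$ | both | $K^{1/4}\sqrt{dT}$ | $K\le d$ |
| **Theorem 2** | upper | $R_0+\Phi(C\vee1)$ | $K\le d$; any $K$ if linear |
| **Theorem 3** | lower | $\Phi(C)$ | any $K\ge2$ |

**Notation.** Constants in $\lesssim$ and $O(\cdot)$ may depend on the reward model and on the parameter radius $S$. The symbols $\lesssim_{\log}$, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ also hide powers of $\log T$, but not of $\log K$. We write $\|x\|_H^2=x^\top Hx$, and $p[h]$ for the mean of a function $h$ under a distribution $p$.

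## 2 Assumptions

**Assumption 1.** The function $m\in C^3(\mathbb R)$ is strictly convex, $|\ddot\mu|\le R_s\dot\mu$, and $1$ is a valid dispersion.

Averaging independent rewards shows that $1/n$ is then a valid dispersion for every $n\in\mathbb N$. Gaussian, logistic and Poisson rewards satisfy this assumption.

**Assumption 2.** Arms have norm at most $1$, and $\theta_\star\in\Theta=\{\theta:\|\theta\|_2\le S\}$ with $S\ge1$.

We fix constants such that $1/\kappa\le\dot\mu\le L_\mu$ on $[-S,S]$.

**Assumption 3.** We have $d,K\ge2$, $g_t\in(0,1]$, $d^2\le\Lambda\le T$, and $0\le C\le T/k$.

Larger budgets are uninteresting, since $\Phi(T/k)=T$.

Let $\epsilon_t=r_t-f(x_t)$, and let $\mathcal F_t$ contain everything that precedes the draw of $r_t$. At logit $y$, the log-moment generating function of $\epsilon_t$ is $[m(y+g_tz)-m(y)-g_tz\mu(y)]/g_t$. Hence, with $b=L_\mu e^{R_s}/2$,
$$\mathbb E[e^{z\epsilon_t}\mid\mathcal F_t]\le e^{bg_tz^2}\qquad\text{for }|z|\le1/g_t.\tag{1}$$
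The upper bound uses no other property of the noise.

## 3 Our Algorithm: CW-Hedge

Throughout the upper bound we replace $C$ by $C\vee1$ and $g_t$ by $g_t\vee T^{-1}$. This preserves (1) and increases $\Lambda$ by at most one.

### 3.1 Overview of the Algorithm

**Confidence-weighted updates.** Set $\eta=2\kappa$, $\lambda=(3\eta^2L_\mu^2)^2d$, $\alpha=\sqrt d/C$ and $H_1=\lambda I$. Define
$$\omega_t(x)=\|x\|_{H_t^{-1}},\qquad\omega_t=\omega_t(x_t),\qquad a_t=\frac1{g_t}\wedge\frac{\alpha}{\omega_t},\qquad H_{t+1}=H_t+a_tx_tx_t^\top.$$
Let $\Pi_t$ be the projection onto $\Theta$ in the norm $\|\cdot\|_{H_t}$. Every estimate starts at $0$ and is updated after each round by
$$\mathrm{Upd}_t(\theta)=\Pi_{t+1}\Big(\theta+\eta a_t\big(\tilde r_t-\mu(\langle x_t,\theta\rangle)\big)H_{t+1}^{-1}x_t\Big).$$

**Corrections and experts.** The algorithm has parameters $M\in\mathbb N$ and $\Delta\in[0,\infty]$. Let $\beta$ be the radius in Theorem 1 below, and let $\gamma=\beta/\sqrt M$. A *correction* along an arm $x\ne0$ is one of the two maps
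$$\theta\mapsto\Pi_t\big(\theta\pm\gamma H_t^{-1}x/\omega_t(x)\big).$$

An *expert* is a list of at most $M$ triples (round, arm index, sign). It maintains its own estimate. At the start of round $t$ it applies, in order, the corrections listed for that round, skipping any that name a missing or zero arm. Call the result $\theta_t^e$. The set $\mathcal E$ of experts has size at most $(2KT+1)^M$. We write $\hat\theta_t$ for the estimate of the empty list.

**Algorithm 1 (CW-Hedge).** Start with the uniform distribution on $\mathcal E$. In round $t$:

1. Keep the arms
$$\mathcal A_t=\Big\{x\in\mathcal X_t:\ \langle x,\hat\theta_t\rangle+\beta\omega_t(x)\ge\max_{y\in\mathcal X_t}\big(\langle y,\hat\theta_t\rangle-\beta\omega_t(y)\big)\Big\}.$$
2. If $\beta\max_{x\in\mathcal A_t}\omega_t(x)\ge\Delta$, call the round *wide* and play a maximizer. Otherwise call it *narrow* and perform steps 3–5.
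3. Expert $e$ recommends an arm $x_t^e\in\mathcal A_t$ maximizing $\langle x,\theta_t^e\rangle+\gamma\omega_t(x)$. Let $\bar p_t$ be the law of the recommendation under the current expert weights.
4. Draw $x_t\sim p_t=(1-\rho)\bar p_t+\rho\pi_t$, where $\pi_t$ is an optimal design on $\mathcal A_t$.
5. Multiply the weight of $e$ by $\exp(\zeta s_t(x_t^e))$, where $s_t$ is an optimistic reward estimate.

Appendix B.2 specifies $\pi_t$, $s_t$, $\rho$ and $\zeta$.

### 3.2 A Confidence Sequence That Pays for Corrections

**Theorem 1.** *There is a deterministic $\beta=\widetilde O(\sqrt d)$ with the following property. Let $\theta_1=0$ and $\theta_{t+1}=\mathrm{Upd}_t(\theta_t^+)$. Here $\theta_t^+\in\Theta$ is $\mathcal F_t$-measurable, may depend on $\theta_\star$, and satisfies*
$$D_t:=\|\theta_t-\theta_\star\|_{H_t}^2-\|\theta_t^+-\theta_\star\|_{H_t}^2\ge0.$$
*Then, for any rule of arm selection, with probability at least $1-2/T$,*
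$$\|\theta_t^+-\theta_\star\|_{H_t}^2+\sum_{s\le t}D_s\le\beta^2\qquad\text{for all }t\le T.$$

The proof is in Appendix A. Correcting an arm whose logit is wrong by more than $\gamma\omega_t(x)$ contributes at least $\gamma^2$ to $D_t$. So $M$ corrections suffice for the whole run, and some expert is accurate to within $\gamma\omega_t(x)$ on every offered arm.

### 3.3 Sources of the Techniques

The weights follow He et al. (2022) and Kim et al. (2026), and the self-bounding step in Theorem 1 is due to the latter. The update is an online Newton step, as in Jun et al. (2017). Experts indexed by their mistakes go back to Ben-David et al. (2009). Steps 4–5 combine Auer et al. (2002) with Bartlett et al. (2008). Jia et al. (2024) use a similar split into two kinds of rounds. Here the split caps the cost of forced exploration at $O(\Delta)$ per round, which leads to the cube root.

## 4 Regret Upper Bound

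**Theorem 2.** *Suppose Assumptions 1–3 hold, and that $\mu(z)=z$ or $K\le d$. For suitable $M$ and $\Delta$, CW-Hedge satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\lesssim_{\log}R_0+\Phi(C\vee1).$$

For $\Lambda=T$, the term $R_0$ is the rate of Jin (2026). Our concern is the dependence on $C$.

**Proof Sketch of Theorem 2.** Wide rounds cost $\widetilde O(d^2/\Delta+dC)$ in total. In narrow rounds, exploration costs $O(\rho T\Delta)$, and corruption shifts the cumulative estimates by $O(kC/\rho)$. The product of $d^2/\Delta$, $\rho T\Delta$ and $kC/\rho$ is $d^2kTC$, so balancing the three gives the cube root. Balancing the number of experts against their accuracy gives $R_0$. The full proof is in Appendix B.

## 5 Regret Lower Bounds

**Theorem 3.** *Under Assumptions 1–3, there are constants $c>0$ and $d_0$, depending only on the reward model, such that for $d\ge d_0$,*
$$\mathfrak R(C)\ge\frac{c\,\Phi(C)}{\log d}.$$
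*For Gaussian rewards the factor $\log d$ can be removed. If $\Lambda=T$, all dispersions can be taken equal to $1$.*

The first consequence concerns additive guarantees. For $A>0$, let
$$F^\star(A)=\min\big\{d\sqrt\Lambda,\ d\sqrt{kT/A},\ kT/A\big\}.$$

**Corollary 4.** *Let $d\ge d_0$. If $\mathfrak R(C)\le F+AC$ for all $C\in[0,T/k]$, then $F\gtrsim_{\log}F^\star(A)$. Conversely, under the hypotheses of Theorem 2, for every $A\ge d$,*
$$\mathfrak R(C)\lesssim_{\log}R_0+F^\star(A)+A(C\vee1).$$

The lower bound allows a different algorithm for each value of $C$.

For the second consequence, take $\mu(z)=z$ and $g_t\equiv1$, and allow any conditionally $1$-sub-Gaussian noise. Theorems 2 and 3 both apply to this class. For $T\ge d^2$, Jin (2026, Theorem 1) proves
$$\mathfrak R(0)\gtrsim K^{1/4}\sqrt{dT}\quad(K\le d),\qquad \mathfrak R(0)\gtrsim\sqrt{dT}\min\Big\{\sqrt d,\Big(\frac{d\log K}{\log 2d}\Big)^{1/4}\Big\}\quad(K\ge d).$$
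Thus $\mathfrak R(0)\gtrsim_{\log}R_0$. Since $\mathfrak R$ is nondecreasing, we obtain the following.

**Corollary 5.** *For linear contextual bandits with $d\ge d_0$, $\Lambda=T\ge d^2$, any $K\ge2$ and $1\le C\le T/k$,*
$$\mathfrak R(C)=\widetilde\Theta\big(R_0+\Phi(C)\big).$$

For example, if $K=d$ and $T\ge d^3$, then up to logarithms
$$\mathfrak R(C)\asymp\begin{cases}d^{3/4}\sqrt T,&C\le d^{-3/4}\sqrt T,\\[2pt] d\,(TC)^{1/3},&d^{-3/4}\sqrt T\le C\le\sqrt T,\\[2pt] dC,&\sqrt T\le C\le T/d.\end{cases}$$

**Tightness of the Bound of Kim et al.** If $kT\ge d\Lambda$, then $F^\star(d)=d\sqrt\Lambda$. Their leading term is then optimal, up to logarithms, among all guarantees with corruption term $\widetilde O(dC)$. This covers $d$ arms at constant dispersion. It also covers *two* arms when $T\ge d\Lambda$.

A smaller leading term requires a larger coefficient of $C$. For $\Lambda=T$, $K\le d$ and $d^3\le T\le\mathrm{poly}(d)$, the best coefficient compatible with the leading term $\widetilde O(K^{1/4}\sqrt{dT})$ is $\widetilde\Theta(d\sqrt K)$.

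**The Two Costs Do Not Add.** Take $K=2$, $T=d^{6/5}\Lambda$ and $C=d^{-1/5}\sqrt\Lambda$. The corruption-free regret and $dC$ are both $\widetilde O(d^{4/5}\sqrt\Lambda)$. Nevertheless, $\mathfrak R(C)=\widetilde\Theta(d\sqrt\Lambda)$.

**Proof Sketch of Theorem 3.** The learner meets $n$ candidate arms, about $k$ at a time, next to a safe arm of known value. This is the format of apple tasting (Helmbold et al., 2000) and of the lower bounds of Jia et al. (2024). Candidates are worse than the safe arm by about $\Delta$, except possibly one planted arm, which is better by about $\Delta$. Corruption hides the planted arm for its first $C/\Delta$ pulls. The learner has three options:

- inspect all candidates, at cost $nC$;
- miss the planted arm, at cost $\Delta kT/n$;
- learn $\theta_\star$ from $d^2/\Delta^2$ pulls, at cost $d^2/\Delta$.

The product of these costs is $d^2kTC$.

The usual erasure construction uses basis vectors, so it has $n\le d$. To obtain $n\gg d$, we align the planted arm with the part of $\theta_\star$ that past noise has left undetermined. Adaptive covariates also drive the lower bounds of Lattimore (2023) and Jin (2026).

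The main difficulty is that the other arms on offer must not betray the planted one, because the budget suffices to hide only one arm. Lemma 8 plants an arm inside a random orthonormal frame. It leaves the joint law of the frame and all other logits exactly unchanged. The full proof is in Appendix C, and Corollary 4 is proved in Appendix D.

## 6 Conclusion

With few arms, the guarantee $\widetilde O(d\sqrt\Lambda+dC)$ can be improved, but the improvement is limited by the interaction term $(d^2kTC)^{1/3}$. Our constants depend on $\kappa$, and our algorithm enumerates its experts. We have not proved a matching upper bound for nonlinear links with $K>d$. Optimality of the corruption-free term $R_0$ is claimed only in the setting of Corollary 5.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Bartlett, V. Dani, T. Hayes, S. Kakade, A. Rakhlin and A. Tewari. High-probability regret bounds for bandit online linear optimization. *COLT*, 2008.
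- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- I. Bogunovic, A. Losalka, A. Krause and J. Scarlett. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- Q. Di and Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
- J. He and Q. Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020, 2025.
- J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
- Z. Jia, J. Qian, A. Rakhlin and C.-Y. Wei. How does variance shape the regret in contextual bandits? *NeurIPS*, 2024.
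- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- K.-S. Jun, A. Bhargava, R. Nowak and R. Willett. Scalable generalized linear bandits: online computation and hashing. *NeurIPS*, 2017.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- S. Kim, J. Lee and S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. *NeurIPS*, 2024.

## Appendix A. Proof of Theorem 1: Confidence Sequence

Let $q_t=a_t\omega_t^2=\min\{\omega_t^2/g_t,\ \alpha\omega_t\}$. Then
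$$q_t\le\sqrt{d/\lambda}=1/(3\eta^2L_\mu^2)\le1.$$
Since $a_t\le T$ and $\det H_{t+1}=(1+q_t)\det H_t$,
$$\sum_{t\le T}q_t\le2\log\frac{\det H_{T+1}}{\det H_1}\le Q:=2d\log(1+T^2).\tag{2}$$

Put
$$X_t=\|\theta_t^+-\theta_\star\|_{H_t},\qquad e_t=\langle x_t,\theta_t^+-\theta_\star\rangle,\qquad\delta_t=\mu(\langle x_t,\theta_t^+\rangle)-f(x_t).$$
Projection does not increase the distance to $\theta_\star$, and $\|x_t\|_{H_{t+1}^{-1}}\le\omega_t$. Hence
$$X_{t+1}^2+D_{t+1}\le X_t^2+a_te_t^2+2\eta a_te_t(\epsilon_t+c_t-\delta_t)+3\eta^2a_t^2\omega_t^2(\epsilon_t^2+c_t^2+\delta_t^2).$$

We have $2\eta e_t\delta_t\ge4e_t^2$ and $3\eta^2q_t\delta_t^2\le e_t^2$. Also $a_t\omega_t\le\alpha$, and so $a_t|e_t|\le\alpha X_t$. Therefore
$$X_{t+1}^2+D_{t+1}\le X_t^2-2a_te_t^2+2\eta a_te_t\epsilon_t+2\eta\alpha|c_t|X_t+3\eta^2\big(q_t\epsilon_t^2/g_t+\alpha^2c_t^2\big).\tag{3}$$

Each of the following statements holds with probability at least $1-1/T$.

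- By (1) with $z=\pm g_t^{-1/2}$ and a union bound, $|\epsilon_t|\le\ell\sqrt{g_t}$ for all $t$, where $\ell=b+\log(2T^2)$.
- Let $z_0=\min\{1/(2S),1/(\eta b)\}$. By (1) with $z=z_0a_te_t$ and Ville's inequality, for all $t$,
$$\sum_{s\le t}a_se_s\epsilon_s\le bz_0\sum_{s\le t}a_se_s^2+z_0^{-1}\log T.$$

Sum (3), using $X_1^2+D_1\le\lambda S^2$ and $\alpha C=\sqrt d$. On the two events above,
$$X_t^2+\sum_{s\le t}D_s\le\beta_0^2+2\eta\sqrt d\,\max_{s\le T}X_s,$$
where $\beta_0^2=\lambda S^2+2\eta z_0^{-1}\log T+3\eta^2(\ell^2Q+d)$. Maximizing over $t$ and solving the quadratic inequality gives
$$\max_sX_s\le\beta:=\beta_0+2\eta\sqrt d.$$
The theorem follows because $\beta_0^2+2\eta\sqrt d\,\beta\le\beta^2$. ∎

## Appendix B. Proof of Theorem 2: Regret Upper Bound

Consider an oracle that knows $\theta_\star$ and maintains an estimate $\theta$. In round $t$, as long as some $x\in\mathcal X_t$ has $|\langle x,\theta_\star-\theta\rangle|>\gamma\omega_t(x)$, it applies the correction along $x$ with the sign of $\langle x,\theta_\star-\theta\rangle$. Each correction lowers $\|\theta-\theta_\star\|_{H_t}^2$ by at least $2\gamma^2-\gamma^2=\gamma^2$, so the loop ends.

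Apply Theorem 1 to the oracle and to $\hat\theta_t$. On an event $\mathcal G$ of probability at least $1-4/T$, the oracle makes at most $M$ corrections and hence coincides with some expert $e^\star$. On $\mathcal G$, for all $t$ and $x\in\mathcal X_t$,
$$|\langle x,\hat\theta_t-\theta_\star\rangle|\le\beta\omega_t(x),\qquad|\langle x,\theta_t^{e^\star}-\theta_\star\rangle|\le\gamma\omega_t(x).$$
Consequently $\mathcal A_t$ contains an optimal arm, and
$$f_t^\star-f(x)\le4L_\mu\beta\max_{y\in\mathcal A_t}\omega_t(y)\quad\text{for }x\in\mathcal A_t,\tag{4}$$
$$f_t^\star\le(f+B_t)(x_t^{e^\star}),\qquad\text{where }B_t(x):=2L_\mu\big(\gamma\omega_t(x)\wedge S\big).\tag{5}$$
Both $f$ and $B_t$ are bounded. So the complement of $\mathcal G$ contributes $O(1)$ whenever we sum these inequalities and take expectations.

The definition of $q_t$ gives $\omega_t\le\sqrt{g_tq_t}+q_t/\alpha$. By (2) and Cauchy–Schwarz,
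$$\sum_t\omega_t\lesssim_{\log}\sqrt d\,(\sqrt\Lambda+C).\tag{6}$$

### B.1 Wide Rounds

By (4), a wide round costs at most $4L_\mu\beta\omega_t$. If $0<\Delta<\infty$, then $q_t\ge\omega_t\min\{\Delta/\beta,\alpha\}$ in such a round, because $g_t\le1$. The total cost is at most
$$4L_\mu\beta\,(\beta/\Delta+1/\alpha)\,Q\lesssim_{\log}d^2/\Delta+dC.\tag{7}$$
If $\Delta=\infty$, no round is wide. If $\Delta=0$, every round is wide, and (6) gives
$$\mathbb E\,\mathrm{Reg}(T)\lesssim_{\log}d\sqrt\Lambda+dC.\tag{U1}$$

### B.2 Narrow Rounds

Let $\Delta>0$, and let $\mathcal T$ be the set of narrow rounds. If $K\le d$, let $\phi_t$ send the arms of $\mathcal A_t$ to distinct basis vectors of $\mathbb R^k$. Otherwise let $\phi_t(x)=x$. In both cases $f$ is a linear function of $\phi_t$ on $\mathcal A_t$.

By Kiefer and Wolfowitz (1960), there is a distribution $\pi_t$ on $\mathcal A_t$ whose features span all of $\phi_t(\mathcal A_t)$ and which satisfies $\phi_t(x)^\top\pi_t[\phi_t\phi_t^\top]^{+}\phi_t(x)\le k$ for every $x\in\mathcal A_t$. Here $+$ denotes the pseudoinverse. Set
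$$\Sigma_t=p_t[\phi_t\phi_t^\top],\qquad h_t(x)=\phi_t(x)^\top\Sigma_t^+\phi_t(x),\qquad U_t(x)=\phi_t(x)^\top\Sigma_t^+\phi_t(x_t).$$
Then $h_t\le k/\rho$, $|U_t|\le k/\rho$ and $p_t[h_t]\le k$. Averaging over $x_t\sim p_t$ gives
$$\mathbb E[U_t(x)f(x_t)]=f(x),\qquad\mathbb E[U_t(x)^2]=h_t(x).\tag{8}$$

By (1), we can choose $Y=O(\log T)$ such that $Y\ge1\vee2L_\mu S$, $\mathbb E(|r_t|-Y)_+\le1/T$, and
$$\mathbb E[e^{zr_t}\mid\mathcal F_t]\le1+zf(x_t)+Yz^2\qquad\text{for }|z|\le1.\tag{9}$$
Let $\bar r_t$ be $\tilde r_t$ clipped to $[-Y,Y]$. Then $\mathbb E\sum_t|\bar r_t-r_t|\le C+1$.

With $\bar\Delta=\Delta\wedge1$, the remaining parameters are
$$\rho_0=\sqrt{\frac{k\log|\mathcal E|}{T}},\qquad\rho_1=\sqrt{\frac{kC}{T\bar\Delta}},\qquad\rho=(\rho_0+\rho_1)\wedge\frac12,\qquad\zeta=\frac{\rho_0}{3Yk},$$
$$s_t(x)=U_t(x)\bar r_t+B_t(x)+Y\zeta h_t(x).$$

**Lemma 6.** *If $\rho_0+\rho_1\le1/2$, then*
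$$\mathbb E\max_{e\in\mathcal E}\sum_{t\in\mathcal T}\big((f+B_t)(x_t^e)-\bar p_t[f+B_t]\big)\le\frac{2\log|\mathcal E|}\zeta+14Y^2\zeta kT+\frac{2k(C+1)}\rho.$$

*Proof.* Define
$$Z_e=\sum_{t\in\mathcal T}\big(f(x_t^e)-U_t(x_t^e)r_t-Y\zeta h_t(x_t^e)\big).$$
Applying (9) with $z=-\zeta U_t(x_t^e)$, and then (8), round by round gives $\mathbb Ee^{\zeta Z_e}\le1$. Hence $\mathbb E\max_eZ_e\le\zeta^{-1}\log|\mathcal E|$. For every $e$,
$$\sum_{t\in\mathcal T}(f+B_t)(x_t^e)\le Z_e+\sum_{t\in\mathcal T}s_t(x_t^e)+\frac k\rho\sum_t|\bar r_t-r_t|.$$

Since $\zeta\le\rho/(3Yk)$, we have $|\zeta s_t|\le1$. The standard inequality for exponential weights then gives
$$\sum_{t\in\mathcal T}s_t(x_t^e)\le\frac{\log|\mathcal E|}\zeta+\sum_{t\in\mathcal T}\big(\bar p_t[s_t]+\zeta\,\bar p_t[s_t^2]\big).$$
Because $\bar p_t\le2p_t$, we have $\bar p_t[h_t]\le2k$ and $\bar p_t[U_t^2]\le2h_t(x_t)$. Thus $\bar p_t[s_t^2]$ has conditional mean at most $12Y^2k$. By (8),
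$$\mathbb E\sum_{t\in\mathcal T}\bar p_t[s_t]\le\mathbb E\sum_{t\in\mathcal T}\bar p_t[f+B_t]+2Y\zeta kT+\frac{k(C+1)}\rho.$$
Combining these bounds proves the lemma. ∎

On $\mathcal G$, inequality (4) and the boundedness of $f$ show that every arm of $\mathcal A_t$ has regret $O(\bar\Delta)$ in a narrow round. So exploration costs $O(\rho T\bar\Delta)$.

By (5), the remaining expected regret of narrow rounds is at most the quantity in Lemma 6, plus $O(1)$, plus
$$\mathbb E\sum_{t\in\mathcal T}\bar p_t[B_t]\le4L_\mu\gamma\,\mathbb E\sum_t\omega_t.$$
Write $T_K=kT\log K$. Using (6), the narrow rounds cost
$$\lesssim_{\log}\ \sqrt{MT_K}+\frac{d(\sqrt\Lambda+C)}{\sqrt M}+\sqrt{kTC\bar\Delta}.\tag{10}$$
If instead $\rho_0+\rho_1>1/2$, they cost $O(T\bar\Delta+1)$. Since then $T\bar\Delta\le2T\rho_0+2T\bar\Delta\rho_1$, the bound (10) still holds.

### B.3 Choosing the Parameters

Let $G=\sqrt d\,(T_K\Lambda)^{1/4}$, the geometric mean of $d\sqrt\Lambda$ and $\sqrt{T_K}$. Take $\Delta=(d^4/(kTC))^{1/3}$ and $M=\lceil d\sqrt{\Lambda/T_K}\rceil$. Then (7) and (10) give
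$$\mathbb E\,\mathrm{Reg}(T)\lesssim_{\log}\sqrt{T_K}+G+(d^2kTC)^{1/3}+dC.\tag{U2}$$

Alternatively, take $\Delta=\infty$ and $M=\lceil d(\sqrt\Lambda+C)/\sqrt{T_K}\rceil$. If $\log K\le k$, then $\sqrt{dC}\,T_K^{1/4}\le\sqrt{kTC}$ because $d^2\le T$. In that case (10) gives
$$\mathbb E\,\mathrm{Reg}(T)\lesssim_{\log}\sqrt{T_K}+G+\sqrt{kTC}.\tag{U3}$$

*Case $T_K\le d^2\Lambda$.* Here $R_0=G\ge\sqrt{T_K}$. Also $k\log K\le d^2$, which gives $\log K\le k$ when $k=d$; when $k=K$ this is trivial. The best of (U1)–(U3) proves the theorem.

*Case $T_K>d^2\Lambda$.* Here $R_0=d\sqrt\Lambda$ and $G\le\sqrt{T_K}$. If $dC\le\sqrt{kTC}$, then (U1) suffices. Otherwise $kT<d^2C\le d^2T/k$, so $K=k<d$. Then (U3) is $\widetilde O(\sqrt{kTC})=\widetilde O(\Phi(C))$. ∎

## Appendix C. Proof of Theorem 3: Regret Lower Bound

Let $p=d-1$ and $k_0=\min\{K-1,\lfloor p/2\rfloor\}$. For $d\ge d_0$, we have $k/3\le k_0\le k$.

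We use the quantile coupling of Kim et al. (2026, Appendix D). For logits $z>z'$ at a common dispersion, it maps a reward $r$ with logit $z$ to a reward $r'\le r$ with logit $z'$. Its expected cost is $\mu(z)-\mu(z')$. Our adversaries stop corrupting before they would exceed $C$, so the budget always holds.

### C.1 Inspection Games

Fix $J,N\in\mathbb N$ and $\Delta\in(0,1/4]$. Let $n=Jk_0$, and suppose that $nN\le T/4$.

The parameter is $\theta_\star=(u,1/2)$ with $u\in\mathbb R^p$. The *safe arm* $(0,2\Delta)$ has logit $\Delta$ for every $u$. The *candidates* are $(v_i,0)$, $i\in[n]$, where the $v_i$ are unit vectors.

There are $J$ blocks of $\lfloor T/J\rfloor$ rounds, and each block has its own $k_0$ candidates. A round offers the safe arm and those candidates of its block that have been pulled fewer than $N$ times. Leftover rounds offer only the safe arm.

Let $I_i$ be the event that candidate $i$ is pulled $N$ times. This event does not depend on the $N$th reward of that candidate.

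**Lemma 7.** *Suppose there are random instances $\mathbb P_0,\dots,\mathbb P_n$ of this form, respecting both budgets, such that for every learner and every $i\in[n]$:*

- *(a) $\mathbb P_0(\|u\|_2\le1/2,\ \langle v_i,u\rangle\le\Delta/2)\ge7/8$;*
- *(b) $\mathbb P_i(\|u\|_2\le1/2,\ \langle v_i,u\rangle\ge3\Delta/2)\ge7/8$;*
- *(c) $\mathbb P_i(I_i)\le\mathbb P_0(I_i)+1/4$.*

*Then $\mathfrak R(C)\gtrsim\Delta\min\{nN,\ T/J\}$.*

*Proof.* Conditioning on any $u$ with $\|u\|_2\le1/2$ gives an admissible instance. So it suffices to count regret on this event.

Suppose $\mathbb P_0(I_i)\ge1/2$ for all $i$. By (a), the expected regret under $\mathbb P_0$ is at least $\frac38nN\Delta/(2\kappa)$.

Otherwise $\mathbb P_0(I_i)<1/2$ for some $i$. By (b) and (c), with $\mathbb P_i$-probability at least $1/8$, the event in (b) holds and candidate $i$ stays available throughout its block. The safe arm is played at least $\lfloor T/J\rfloor-k_0N\ge T/(4J)$ times in that block. Each of these rounds costs at least $\Delta/(2\kappa)$. ∎

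Let $g_0=1/\lceil2T/\Lambda\rceil$, so that $Tg_0\le\Lambda/2$. If $\Lambda=T$, we may use $g_0=1$ instead.

### C.2 Coordinate Candidates

This step adapts the erasure argument of Bogunovic et al. (2021) to $K$ arms. Take $\Delta=1/4$, $v_i=e_i$, and dispersion $g_0$ in every round.

Under $\mathbb P_0$, let $u=0$ and use no corruption. Under $\mathbb P_i$, let $u=e_i/2$ and map the first $N-1$ rewards of candidate $i$ to logit $0$. Choose
$$N=1+\Big\lfloor\frac{C}{8\vee2L_\mu}\Big\rfloor,\qquad J=\Big\lfloor\min\Big\{\frac p{k_0},\sqrt{\frac{T}{4k_0N}}\Big\}\Big\rfloor.$$
Since $4k_0N\le4k+T/2\le T$, we have $J\ge1$. Also $n\le p$ and $nN\le T/(4J)$.

Conditions (a) and (b) are immediate. The proposed corruption has mean at most $C/4$, so Markov's inequality gives (c). Lemma 7 yields
$$\mathfrak R(C)\gtrsim\min\big\{d(C\vee1),\ \sqrt{kT(C\vee1)}\big\}.\tag{11}$$

### C.3 Two Gaussian Lemmas

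**Lemma 8 (Planting).** *Let $V=(v_1,\dots,v_q)$ be a uniformly random orthonormal frame in $\mathbb R^p$. Independently, let $w\sim\mathcal N(0,s^2I_q)$, and let $\chi\ge0$ be such that $\chi^2/s^2$ is chi-square with $p-q+1$ degrees of freedom. For each $i$,*
$$\xi=\chi v_i+\sum_{j\ne i}w_jv_j\sim\mathcal N(0,s^2I_p).$$

*Proof.* The law of $\xi$ is rotation invariant, and $\|\xi\|_2^2/s^2$ is chi-square with $p$ degrees of freedom. ∎

The next lemma transfers the construction to general models. Let $P_z$ be the reward law at logit $z$ and dispersion $1$. Let $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\mathrm{TV}\le\mathsf H$, that $\mathsf H^2$ is at most the chi-square divergence, and that $\mathsf H^2$ is subadditive over products.

**Lemma 9 (Gaussian surrogate).** *There are $1\le\sigma\lesssim\log d$ and a Markov kernel, not depending on $z$, that maps $\mathcal N(\sigma z,1)$ to a law $P_z'$ with*
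$$\mathsf H^2(P_z,P_z')\lesssim\sigma^2z^4+z^2/d^2\qquad\text{for all }z\in\mathbb R.$$
*If $P_z=\mathcal N(z,1)$, one can take $\sigma=1$.*

*Proof.* In the Gaussian case, use the identity kernel.

In general, let $\varphi(r)=r-\mu(0)$. Let $\varphi_\tau$ be $\varphi$ clipped to $[-\tau,\tau]$ and then centred under $P_0$, so that $|\varphi_\tau|\le2\tau$. Since $P_0$ has all exponential moments, there is $1\le\tau\lesssim\log d$ with $\|\varphi-\varphi_\tau\|_{L^2(P_0)}\le1/d$.

Set $\sigma=4\tau\sqrt{\pi/2}$. The kernel sends $y$ to the law with $P_0$-density
$$1+\mathrm{sign}(y)\,\varphi_\tau(r)/(4\tau).$$
For $y\sim\mathcal N(\sigma z,1)$, we have $|\mathbb E\,\mathrm{sign}(y)-4\tau z|\le\sigma^2z^2$. Therefore $dP_z'/dP_0\ge1/2$, and
$$\|dP_z'/dP_0-1-z\varphi\|_{L^2(P_0)}\lesssim\sigma z^2+|z|/d.$$

The density $dP_z/dP_0=e^{zr-m(z)+m(0)}$ has a second $z$-derivative that is bounded in $L^2(P_0)$ for $|z|\le1$. In that range, the density is therefore within $O(z^2)$ of $1+z\varphi$ in $L^2(P_0)$. This bounds the chi-square divergence as claimed for $|z|\le1$. For $|z|>1$, use $\mathsf H^2\le2$. ∎

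### C.4 Planted Candidates

Let $q$ be the largest multiple of $k_0$ that is at most $p/2$, so that $q\ge d/6$. Group consecutive blocks into *epochs* of $q$ candidates. There are $n_{\rm ep}=\lceil n/q\rceil$ epochs. A full frame is drawn for the last epoch even if only part of it is used.

**Proposition 10.** *Let $c_0>0$ be a sufficiently small constant and let $d\ge d_0$. If*
$$\Delta\le c_0,\qquad(N-1)\Delta\le c_0C,\qquad nN\le\Lambda/4,\qquad32\sigma^2n_{\rm ep}N\Delta^2\le p,\tag{12}$$
*then $\mathfrak R(C)\gtrsim\Delta\min\{nN,\ T/J\}$.*

*Proof.* Give the candidates dispersion $1$ and the safe arm dispersion $g_0$. The total dispersion is at most $\Lambda$. Let $s=4\Delta/\sqrt p$, and draw $u\sim\mathcal N(0,2s^2I_p)$ in every instance. By Markov's inequality, $\|u\|_2>1/2$ has probability at most $128\Delta^2$.

**Step (i): The null instance.** Under $\mathbb P_0$, the candidates of each epoch form a fresh uniform frame, independent of $u$. Nothing is corrupted. Each logit $\langle v_i,u\rangle$ has law $\mathcal N(0,2s^2)$, so Chebyshev's inequality gives (a).

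**Step (ii): The past.** Fix a candidate $i$. Before its epoch, $\mathbb P_i$ agrees with $\mathbb P_0$.

Represent the rewards of each earlier candidate by a table of $N$ independent draws, which the learner reads in order. Let $\mathcal D$ consist of all earlier frames and their complete tables. The adversary can construct $\mathcal D$ when the epoch of $i$ begins: it has seen the entries that were read, and it draws the others itself using $u$.

The *surrogate law* of $(u,\mathcal D)$ is obtained by replacing each $P_z$ with $P_z'$. The last condition in (12) says that
$$\sigma^2n_{\rm ep}N\le1/(2s^2).\tag{13}$$
In particular, $nN\le d/(\sigma^2s^2)$. By Lemma 9, the true and surrogate laws are at total variation distance
$$\varepsilon\lesssim\sqrt{nN(\sigma^2s^4+s^2/d^2)}\lesssim\Delta+d^{-1/2}.$$

**Step (iii): Planting under the surrogate law.** Each table entry is now generated from a latent $\mathcal N(\sigma\langle v_j,u\rangle,1)$ variable. Given the frames and these variables, $u$ is Gaussian with precision matrix
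$$\frac{I}{2s^2}+\sigma^2N\sum_{j\text{ in earlier epochs}}v_jv_j^\top\ \preceq\ \frac{I}{s^2}.$$
The inequality uses (13) and orthonormality within each epoch. The conditional covariance is thus at least $s^2I$. So we can realize $u=\bar u+\xi$, where $\xi\sim\mathcal N(0,s^2I)$ is independent of $(\mathcal D,\bar u)$ and $\mathbb E\|\bar u\|_2^2=ps^2$.

Index the candidates of the current epoch by $[q]$. Draw $(V,w,\chi)$ independently of $(\mathcal D,\bar u)$, and define $\xi$ by Lemma 8. The pair $(\bar u+\xi,\mathcal D)$ still has the surrogate law. Define the *apparent logits* $z'=V^\top\bar u+w$. Then
$$\langle v_j,u\rangle=z_j'\quad(j\ne i),\qquad\langle v_i,u\rangle=\langle v_i,\bar u\rangle+\chi.$$

Compare this with a fresh frame $V$, independent of $(\mathcal D,\bar u,\xi)$. Its logits are $V^\top\bar u+V^\top\xi$, and $V^\top\xi\sim\mathcal N(0,s^2I_q)$ is independent of $(\mathcal D,\bar u,V)$. Hence, under the surrogate law,
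$$(\mathcal D,V,z')\text{ with planting}\ \overset{d}{=}\ (\mathcal D,V,V^\top u)\text{ without planting}.\tag{14}$$

By Chebyshev's inequality, with probability $1-O(1/d)$ we have $\chi\in[2\Delta,4\Delta]$, $|\langle v_i,\bar u\rangle|\le\Delta/2$ and $|w_i|\le\Delta/2$. In that case
$$\tfrac32\Delta\le\langle v_i,u\rangle\le5\Delta,\qquad|z_i'|\le\Delta.\tag{15}$$

**Step (iv): The instance $\mathbb P_i$.** Let $\mathcal K$ be the conditional law of $(V,z_i')$ given $(u,\mathcal D)$ in the planted construction. The adversary applies $\mathcal K$ to the true $(u,\mathcal D)$, uses $V$ for this epoch, and sets $z_j'=\langle v_j,u\rangle$ for $j\ne i$. If (15) holds, it maps the first $N-1$ rewards of candidate $i$ to logit $z_i'$. No other reward is corrupted, and later epochs use fresh frames.

Under $\mathbb P_i$, the event (15) fails with probability at most $\varepsilon+O(1/d)$. This gives (b).

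On (15), the proposed corruption has conditional mean at most $6L_\mu\Delta(N-1)\le C/8$. It therefore exceeds $C$ with probability at most $1/8$.

Consider an ideal experiment in which the first $N-1$ reports of candidate $i$ always have law $P_{z_i'}$. It can be coupled to agree with $\mathbb P_i$, except when (15) fails or the budget would be exceeded. In this experiment and under $\mathbb P_0$, the conditional probability of $I_i$ is the same function of $\mathcal D$, the current frame and its apparent logits. Using (14), and passing between the true and surrogate laws once on each side,
$$\mathbb P_i(I_i)\le\mathbb P_0(I_i)+3\varepsilon+O(1/d)+\tfrac18.$$
For small $c_0$ and large $d_0$, this gives (c). Lemma 7 completes the proof. ∎

### C.5 Choosing the Parameters

Let
$$\Psi=\min\big\{\sqrt{kTC},\ d\sqrt\Lambda,\ (d^2kTC)^{1/3}\big\},\qquad R=\frac{c_0\Psi}{4\sigma}.$$
We show that $\mathfrak R(C)\gtrsim R$. If $R<d(C\vee1)$, this follows from (11). Otherwise set
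$$\Delta=c_0\min\Big\{1,\frac{d^2}{\sigma^2R}\Big\},\qquad N=1+\Big\lfloor\frac{c_0C}\Delta\Big\rfloor,\qquad J=\Big\lfloor\frac R{k_0N\Delta}\Big\rfloor.$$
Since $N\Delta\le2c_0(C\vee1)\le R/d$, we have $J\ge\lfloor d/k_0\rfloor$ and $n\ge d/2\ge q$. Hence
$$n_{\rm ep}\le12n/d,\qquad R/2\le nN\Delta\le R.$$

The first two conditions in (12) hold by definition. For the third, $\Psi\le d\sqrt\Lambda\le\Lambda$ gives
$$nN\le\frac R\Delta=\frac1{c_0}\max\Big\{R,\frac{\sigma^2R^2}{d^2}\Big\}\le\frac\Lambda4.$$
For the fourth,
$$32\sigma^2n_{\rm ep}N\Delta^2\le384\,\sigma^2R\Delta/d\le384\,c_0d\le p.$$

Finally, $N\Delta\ge c_0C$, $R^2\le kTC$ and $\sigma^2R^3\le d^2kTC$. Therefore
$$\frac{\Delta T}J\ge\frac{c_0\Delta k_0TC}R\gtrsim\min\Big\{\frac{kTC}R,\frac{d^2kTC}{\sigma^2R^2}\Big\}\ge R.$$
Proposition 10 now gives $\mathfrak R(C)\gtrsim R$.

Since $\Phi(C)\le\min\{dC,\sqrt{kTC}\}+\Psi$, combining this with (11) yields $\mathfrak R(C)\gtrsim\Phi(C)/\sigma$. This proves Theorem 3. ∎

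## Appendix D. Proof of Corollary 4: Additive Guarantees

Suppose $\mathfrak R(C)\le F+AC$ on $[0,T/k]$. By (11) at $C=0$, we have $F>0$.

If $F/A>T/k$, take $C=T/k$. Then $2F\gtrsim_{\log}\Phi(T/k)=T\ge d\sqrt\Lambda$.

Otherwise take $C=F/A$. Theorem 3 gives
$$2F\gtrsim_{\log}\min\big\{\sqrt{kTF/A},\ d\sqrt\Lambda,\ (d^2kTF/A)^{1/3}\big\}.$$
Solving for $F$ in each of the three cases gives $F\gtrsim_{\log}F^\star(A)$.

For the converse, apply Theorem 2 together with $dC\le AC$ and
$$\sqrt{kTC}\le kT/A+AC,\qquad(d^2kTC)^{1/3}\le d\sqrt{kT/A}+AC.\qquad∎$$
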